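# Sharp logarithmic stability for the absorption coefficient in photoacoustic tomography with time-dependent light diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the photoacoustic model in which a parabolic equation for the fluence drives the wave equation, and we ask what the finite speed of light $\nu$ costs in stability. Let the body be convex and three-dimensional, with known constant diffusion coefficient $D$, sound speed $v_s$ and Grüneisen coefficient. Let the sensors surround it and record until sound has crossed it. We prove that one point flash determines any bounded positive absorption coefficient that equals a known constant outside a compact target, provided the target has connected complement and avoids the source. We then compute the modulus of continuity of this nonlinear problem, including its constant. On an $H^m$ ball of radius $M$, a data discrepancy $\delta$ leaves an $L^2$ uncertainty asymptotic to $2M\big(v_s\ell^2/(2\nu D|\log\delta|^2)\big)^m$, where $\ell$ is the largest distance from the region of interest to the light sources. A lower bound of the same order, in uniform norms, holds in every dimension $d\geq2$ for bounded measurable coefficients, when finitely many sources avoid a ball and the sound speed is constant near the sensors.

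**Keywords:** Photoacoustic tomography; inverse problem; heat-wave cascade; optimal stability.

**AMS classification:** 35R30, 35M33, 49N45

## 1 Introduction

In photoacoustic tomography (PAT), a laser pulse heats a tissue, the tissue expands, and the resulting ultrasound is recorded outside the body. Light supplies the contrast and sound supplies the resolution. Most mathematical treatments regard the light as infinitely fast, so that all the energy is deposited at time zero (see [3] for a derivation).

Bergounioux, Bonnefond, Haberkorn and Privat [6] keep the speed of light $\nu$ finite. In their model, the fluence $I$ and the time-integrated pressure $p$ solve

$$
\begin{cases}
\dfrac1\nu\partial_tI+\mu_aI-\operatorname{div}(D\nabla I)=S&\text{in }(0,T)\times\Omega,\\[1mm]
\partial_t^2p-\operatorname{div}(v_s^2\nabla p)=\mathbb 1_\Omega\Gamma\mu_aI&\text{in }(0,T)\times\mathcal B,
\end{cases}\tag{1.1}
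$$

with zero initial and Dirichlet data. Here $\Omega\subset\subset\mathcal B$ is the body, and $p$ is measured on an open set $\omega$ of sensors. They mention the gap between the two speeds as a numerical difficulty. We ask a different question about it: *does a finite speed of light limit the resolution of PAT, and if so, by exactly how much?*

A heuristic suggests the answer. A detail of wavenumber $\lambda$ radiates sound at the frequency $v_s\lambda$. Light modulated at that frequency is damped by $\exp(-\ell\sqrt{v_s\lambda/2\nu D})$ over a distance $\ell$. This factor equals the noise level $\delta$ when $1/\lambda$ equals

$$
h(\delta)=\frac{v_s\,\ell^2}{2\nu D\,|\log\delta|^2}.\tag{1.2}
$$

Such cut-off arguments are familiar in thermography [10]. They leave open whether the frequencies below the cut-off can be recovered, and whether the nonlinearity reveals those above it.

We prove that (1.2) is the exact resolution length for $\mu_a$ under the assumptions of Section 2.1: dimension three, a convex body, known constants $D,\Gamma,v_s$, an interior target and surrounding sensors. The proof includes a global uniqueness theorem for a single point flash.

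Three groups of earlier results are relevant.

- *The instantaneous model.* Here the acoustic step is Lipschitz stable when all singularities are visible [18], and the optical step is Lipschitz or Hölder stable for suitable illuminations [2, 4, 5], including point sources [8]. For layered media, Ren and Triki [17] prove estimates that deteriorate exponentially with depth. For (1.1) we find that the modulus of continuity itself is logarithmic.

- *The coupled model.* Existence of regularized solutions and optimality conditions are established in [6], and uniqueness and stability of such solutions are studied in [7]. These results concern the penalized problem. Lhachemi, Prieur and Trélat [13] describe the loss of regularity in one-dimensional heat-wave cascades with known coefficients. We know of no published stability theorem for the coefficients of (1.1) themselves.

- *Exponential instability.* Mandache's method [15], extended by Koch, Rüland and Salo [12], gives logarithmic lower bounds for many smoothing forward maps. It counts dimensions, and does not by itself identify the optimal exponent or constant.

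Section 2 describes the setting and estimates the fluence and the pressure. Section 3 treats uniqueness, stability and instability, and deduces that filtered least squares is asymptotically optimal. Section 4 proves a lower bound for heterogeneous media.

## 2 The photoacoustic model

### 2.1 The direct problem

The following assumptions hold in Sections 2 and 3.

**(H1)** The body $\Omega\subset\mathbb R^3$ is open, bounded, smooth and convex, and $\nu,D,\Gamma,v_s$ are known positive constants.

**(H2)** The target $K\subset\Omega$ is compact and $\Omega\setminus K$ is connected. The set of source positions $Y\subset\Omega\setminus K$ is compact and nonempty. It may be a single point.

**(H3)** The set $\omega$ is open and bounded, $\bar\omega\cap\bar\Omega=\emptyset$, and $\omega$ contains the boundary of a bounded open neighborhood of $\bar\Omega$. Moreover,
$$v_sT>L:=\sup\{|x-x'|:x\in\omega,\ x'\in\Omega\}.$$
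As in [6], $\mathcal B$ is so large that no reflection reaches $\omega$ before time $T$. We therefore replace it by $\mathbb R^3$.

Fix $0<\mu^{\min}<\mu_0<\mu^{\max}$ and real numbers $m,M>0$. We set

$$
\mathcal U=\{\mu_a\in L^\infty:\ \mu^{\min}\leq\mu_a\leq\mu^{\max},\ \mu_a=\mu_0\text{ outside }K\},
$$
$$
\mathcal U_{m,M}=\{\mu_a\in\mathcal U:\ \|(1-\Delta)^{m/2}(\mu_a-\mu_0)\|_{L^2(\mathbb R^3)}\leq M\}.
$$

Let $p_y(\mu_a)$ be the pressure produced by the flash $S=\delta_{t=0}\otimes\delta_{x=y}$. It has finite energy, because $\|I(t)\|_{L^2}=O(t^{-3/4})$. The distance between two data sets is

$$
\mathsf d(\mu_a,\tilde\mu_a)=\sup_{y\in Y}\|p_y(\mu_a)-p_y(\tilde\mu_a)\|_{L^2((0,T)\times\omega)}.
$$

By superposition, any source of total variation at most one supported in $[0,T]\times Y$ gives a discrepancy of at most $\mathsf d$. Our lower bounds thus cover all pulse shapes at once.

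We take $v_st$ as the new time and write $\mu=\mu_a/D$, rescaling $T,\mu_0,\mu^{\min},\mu^{\max},M$ accordingly. Up to constant factors in $I$ and $p$, the system becomes

$$
(\kappa\partial_t-\Delta+\mu)I=\delta_{t=0}\otimes\delta_y,\qquad(\partial_t^2-\Delta)p=\mathbb 1_\Omega\mu I,\qquad\kappa=\frac{v_s}{\nu D}.
$$

Constant factors in the data do not affect the asymptotics of $\log\delta$.

Fix $y\in Y$ and place it at the origin. Let $\mu,\tilde\mu\in\mathcal U$, with fluences $I,\tilde I$, and let $f\in L^2(K)$ be arbitrary. For all $t>0$, define $w,H,q$ by

$$
(\kappa\partial_t-\Delta+\mu)w=-f\tilde I,\qquad H=f\tilde I+\mu w,\qquad(\partial_t^2-\Delta)q=\mathbb 1_\Omega H,\tag{2.1}
$$

with zero initial data and $w=0$ on $\partial\Omega$. When $f=\mu-\tilde\mu$, we have $w=I-\tilde I$ and $q=p-\tilde p$.

**Notation.** We write $\|\cdot\|$ for the $L^2$ norm, $\hat f$ for the Fourier transform in space, and $e_x=x/|x|$. The constants $C,c>0$ never depend on $\mu,\tilde\mu,f$. A function is called *Gevrey* if $|\partial^\alpha\chi|\leq C^{|\alpha|+1}\alpha!^{4/3}$. If it has compact support, its Fourier transform is $O(e^{-c|\xi|^{3/4}})$. We fix compact sets $K_0,K_1\subset\Omega\setminus\{0\}$ with $K\subset\operatorname{int}K_0$ and $K_0\subset\operatorname{int}K_1$.

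### 2.2 Light transport

Let $z$ be the Laplace variable, and set

$$
k=k(z)=\sqrt{\mu_0+\kappa z},\qquad E_k(x)=\frac{e^{-k|x|}}{4\pi|x|},\qquad\mathcal S=\{k:\operatorname{Re}k>|k|/10\}.
$$

Let $R_k$ be the Dirichlet inverse of $k^2-\Delta$ on $\Omega$, and $G_k$ its symmetric kernel. We begin with an estimate of Agmon type [1].

**Lemma 2.1.** *Let $k\in\mathcal S$.*

*i) For every real 1-Lipschitz function $\varphi$, one has $\|e^{k\varphi}R_kF\|\leq C\|e^{k\varphi}F\|$.*

*ii) For $x,x'$ in a fixed compact subset of $\Omega$,*
$$|G_k(x,x')-E_k(x-x')|\leq Ce^{-c|k|}e^{-|x-x'|\operatorname{Re}k}.$$

*Proof.* Put $v=e^{k\varphi}R_kF$ and test the equation with $e^{k\varphi}\bar v$:

$$
\int_\Omega|\nabla v|^2+k^2(1-|\nabla\varphi|^2)|v|^2+2ik\operatorname{Im}(\bar v\,\nabla\varphi\cdot\nabla v)=\int_\Omega e^{k\varphi}F\bar v.
$$

Multiplying by $\bar k$ and taking real parts gives $\operatorname{Re}k\,\|\nabla v\|^2\leq|k|\,\|e^{k\varphi}F\|\,\|v\|$. Poincaré's inequality yields i).

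For ii), let $\zeta\in C_c^\infty(\Omega)$ equal one near the convex hull of the compact set, and put $F_x=[\Delta,\zeta]E_k(\cdot-x)$. Then $G_k(\cdot,x)=\zeta E_k(\cdot-x)+R_kF_x$, so i) gives $\|e^{k|\cdot-x|}G_k(\cdot,x)\|\leq C(1+|k|)$. Moreover,

$$
G_k(x,x')-E_k(x-x')=\int_\Omega G_k(a,x)F_{x'}(a)\,da.
$$

On $\operatorname{supp}\nabla\zeta$ we have $|x-a|+|a-x'|\geq|x-x'|+c$. The Cauchy–Schwarz inequality concludes the proof. □

Let $\tilde u_k,w_k,H_k$ be the Laplace transforms of $\tilde I,w,H$. They are holomorphic for $z\notin(-\infty,-\mu^{\min}/\kappa]$. With $V=\mu-\mu_0$ and $\tilde V=\tilde\mu-\mu_0$, they satisfy

$$
\tilde u_k=G_k(\cdot,0)-R_k(\tilde V\tilde u_k),\qquad w_k=-R_k(f\tilde u_k+Vw_k).\tag{2.2}
$$

Put $c_0=\mu^{\min}/2\kappa$, $\mathcal Z=\{z:|\arg(z+c_0)|\leq3\pi/4\}$ and $\mathcal S_0=\{k\in\mathcal S:|k|>k_0\}$, where $k_0$ is large.

**Lemma 2.2.** *For $k\in\mathcal S_0$, one has on $K_1$*
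$$\tilde u_k=E_k(1+r_k),\qquad H_k=E_k(f+\rho_k),\qquad\rho_k=fr_k+\mu w_k/E_k,$$
*where $\|r_k\|_{L^\infty(K_1)}\leq C|k|^{-1/2}$ and $\|\rho_k\|_{L^2(K_1)}\leq C|k|^{-1/2}\|f\|$. If $k\in\mathcal S_0$ or $z\in\mathcal Z$, then*
$$\|H_k\|+\|w_k\|_{H^2(\Omega)}\leq Ce^{-c|k|}\|f\|.\tag{2.3}$$

*Proof.* Consider $N_kv=E_k^{-1}R_k(E_kv)$, acting on functions on $K_1$. We have
$$|x-x'|+|x'|-|x|\geq|x'|-e_x\cdot x'=\tfrac12|x'|\,|e_x-e_{x'}|^2.$$
By Lemma 2.1, the kernel of $N_k$ is therefore bounded by $C|x-x'|^{-1}e^{-c|k||e_x-e_{x'}|^2}$. By Cauchy–Schwarz, the integral of this bound in either variable is $O(|k|^{-1/2})$. So $N_k$ has norm $O(|k|^{-1/2})$ on $L^\infty(K_1)$ and on $L^2(K_1)$.

Equations (2.2) read
$$(1+N_k\tilde V)(\tilde u_k/E_k)=1+O(e^{-c|k|}),\qquad(1+N_kV)(w_k/E_k)=-N_k\big(f(1+r_k)\big).$$
Neumann series give the bounds on $r_k$ and $\rho_k$.

The resolvents of $-\Delta+\mu$ and $-\Delta+\tilde\mu$ at $-\kappa z$ are uniformly bounded in both regions. Also $\sup_K|\tilde u_k|\leq Ce^{-c|k|}$. For large $k$ this was just proved, and for bounded $k$ it follows from (2.2) and $H^2\subset L^\infty$. Elliptic regularity gives (2.3). □

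We shall need to let $k$ depend on other variables. If $k\mapsto v_k$ is holomorphic on $\mathcal S_0$ with values in an $L^2$ space, then for large $R$

$$
\Big\|\sup_{\operatorname{Re}k\geq|k|/9,\ R\leq|k|\leq2R}|v_k|\Big\|\leq C\sup_{k\in\mathcal S,\ R/2\leq|k|\leq4R}\|v_k\|.\tag{2.4}
$$

This follows from the mean value property on discs of radius $cR$.

### 2.3 Pressure wave

The Laplace transform of $q$ is $q_z=E_z*(\mathbb 1_\Omega H_k)$. Write $\eta=\|q\|_{L^2((0,T)\times\omega)}$.

**Lemma 2.3.** *i) For $\xi\in\mathbb R^3$,*
$$\Big|\int_\Omega H_{k(i|\xi|)}(x)e^{-ix\cdot\xi}dx\Big|\leq C(1+|\xi|)\big(\eta+e^{-c|\xi|^{3/4}}\|f\|\big).$$

*ii) If $\eta=0$, then for all $z\notin(-\infty,-\mu^{\min}/\kappa]$ the function $q_z$ vanishes outside $\bar\Omega$, and $\int_\Omega H_k\psi=0$ whenever $\Delta\psi=z^2\psi$ in $\mathbb R^3$.*

*Proof.* By (H3), there is $\zeta\in C_c^\infty(\mathbb R^3)$, equal to one near $\bar\Omega$, with $\operatorname{supp}\nabla\zeta\subset\omega$. If $\Delta\psi=z^2\psi$, Green's formula gives

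$$
\int_\Omega H_k\psi=-\int_\omega q_z[\Delta,\zeta]\psi.\tag{2.5}
$$

Fix $T'\in(L,T)$. For $t\geq T'$ and $x\in\omega$, estimate (2.3) allows us to move the Laplace inversion contour from $i\mathbb R$ to $\partial\mathcal Z$. There $|e^{zt}q_z(x)|\leq Ce^{(t-L)\operatorname{Re}z}\|f\|$, whence

$$
|\partial_t^jq(t,x)|\leq C^{j+1}j!\,e^{-c_0t}\|f\|.\tag{2.6}
$$

Split $q$ with a Gevrey function of $t$ that equals one for $t\leq T'$ and zero for $t\geq T$. We obtain $\|q_{i\sigma}\|_{L^2(\omega)}\leq C\eta+Ce^{-c|\sigma|^{3/4}}\|f\|$ for real $\sigma$, and (2.5) gives i).

If $\eta=0$, the analyticity (2.6) shows that $q=0$ on $(0,\infty)\times\omega$. So $q_z=0$ on $\omega$, first for $\operatorname{Re}z>0$ and then for the other $z$ by continuation. Since $q_z$ is real analytic on the connected set $\mathbb R^3\setminus\bar\Omega$, it vanishes there. Together with (2.5), this proves ii). □

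### 2.4 Sensitivity analysis

Fix $\varepsilon\in(0,1/2)$ and a Gevrey function $\beta:\mathbb R^3\to[0,1]$, radial, equal to one for $|\xi|\leq1-\varepsilon$ and to zero for $|\xi|\geq1$. Let $Q_\lambda$ be the Fourier multiplier with symbol $\beta(\xi/\lambda)$, and let $P_\lambda=Q_\lambda-Q_{\lambda/2}$. We write $\Theta_\lambda(x)=C\lambda^3e^{-c(\lambda|x|)^{3/4}}$.

The next result undoes the optical damping at one point $x_0$ at a time. This amplifies exponentially the signal from better lit points, but the Gevrey localization is strong enough to suppress it.

Let $\mathcal D_\lambda=\{\sigma\in\mathbb C:\operatorname{dist}(\sigma,[\lambda/4,\lambda])<\lambda/8\}$. With suprema taken over $k=k(i\sigma)$, $\sigma\in\mathcal D_\lambda$, set

$$
\varrho_\lambda=\lambda^{-1/2}|f|+\mathbb 1_{K_1}\sup|\rho_k|+\mathbb 1_{\Omega\setminus K_1}\sup|H_k|.
$$

These $k$ satisfy $|\arg k|\leq\pi/3$ and $|k|\asymp\sqrt\lambda$. By Lemma 2.2 and (2.4),

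$$
\|\varrho_\lambda\|\leq C\lambda^{-1/4}\|f\|.\tag{2.7}
$$

**Proposition 2.1.** *For large $\lambda$ and $x_0\in K_0$,*

$$
|P_\lambda f(x_0)|\leq C\lambda^3e^{|x_0|\sqrt{\kappa\lambda/2}}\sup_{\lambda/4\leq|\xi|\leq\lambda}\Big|\int_\Omega H_{k(i|\xi|)}e^{-ix\cdot\xi}dx\Big|+(\Theta_\lambda*\varrho_\lambda)(x_0).\tag{2.8}
$$

*Proof.* Let $\beta_1(\xi)=\beta(\xi)-\beta(2\xi)$ and, with $k=k(i|\xi|)$,

$$
J(x_0)=(2\pi)^{-3}\int_{\mathbb R^3}\int_\Omega\beta_1(\xi/\lambda)e^{i(x_0-x)\cdot\xi}\frac{H_k(x)}{E_k(x_0)}\,dx\,d\xi.
$$

Since $\operatorname{Re}k\leq\sqrt{\kappa|\xi|/2}+C$, the first term of (2.8) bounds $|J(x_0)|$. The difference $J(x_0)-P_\lambda f(x_0)$ is the same integral with the quotient replaced by $a_x(|\xi|)$, where
$$a_x(\sigma)=H_{k(i\sigma)}(x)/E_{k(i\sigma)}(x_0)-f(x).$$

Put $r=|x-x_0|$. If $x\in K_1$, then $|E_k(x)/E_k(x_0)-1|\leq C\sqrt\lambda\,r\,e^{C\sqrt\lambda r}$. If $x\notin K_1$, then $r\geq c$ and $|E_k(x_0)|^{-1}\leq Ce^{C\sqrt\lambda r}$. As $r$ is bounded, both cases give
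$$\sup_{\mathcal D_\lambda}|a_x|\leq C(1+\lambda r)e^{C(\lambda r)^{1/2}}\varrho_\lambda(x).$$

The function $a_x$ is holomorphic on $\mathcal D_\lambda$. Hence $\xi\mapsto\beta_1(\xi)a_x(\lambda|\xi|)$ is Gevrey, with bounds proportional to $\sup|a_x|$. The integral in $\xi$ is therefore at most $C\lambda^3e^{-c(\lambda r)^{3/4}}\sup|a_x|$. Since $3/4>1/2$, this is bounded by $\Theta_\lambda(x_0-x)\varrho_\lambda(x)$. □

## 3 The inverse problem

### 3.1 Formulation and main results

In this subsection we use the original units. For a nonempty set $U\subset K$, put

$$
\ell_U=\sup_{x\in U}\operatorname{dist}(x,Y),\qquad h_U(\delta)=\frac{v_s\,\ell_U^2}{2\nu D\,|\log\delta|^2}.
$$

**Theorem 3.1 (Uniqueness from one flash).** *Assume (H1)–(H3), and let $\mu_a,\tilde\mu_a\in\mathcal U$. If $p_y(\mu_a)=p_y(\tilde\mu_a)$ on $(0,T)\times\omega$ for one point $y\in Y$, then $\mu_a=\tilde\mu_a$.*

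**Theorem 3.2 (Exact modulus of continuity).** *Assume (H1)–(H3). For every nonempty open set $U\subset K$, as $\delta\to0$,*

$$
\sup\big\{\|\mu_a-\tilde\mu_a\|_{L^2(U)}:\ \mu_a,\tilde\mu_a\in\mathcal U_{m,M},\ \mathsf d(\mu_a,\tilde\mu_a)\leq\delta\big\}=(2+o(1))\,M\,h_U(\delta)^m.
$$

**Remark 3.1.** No smallness is required of $M$ or of $v_s/\nu$. For $m<1/2$, the class contains discontinuous coefficients. At leading order, additional flashes help only by decreasing $\ell_U$, and a longer recording does not help.

### 3.2 Uniqueness

Theorem 3.1 is the case $f=\mu-\tilde\mu$ of the next proposition. The use of a Carleman weight with a single measurement goes back to Bukhgeim and Klibanov [9]. Their method needs a reference solution that is nonzero at $t=0$, whereas $\tilde I$ vanishes there to infinite order on $K$. We use instead a Gaussian (FBI) transform [16], choosing a complex time frequency for each point of phase space.

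**Proposition 3.1.** *Let $\mu,\tilde\mu\in\mathcal U$ and $f\in L^2(K)$. If the function $q$ in (2.1) vanishes on $(0,T)\times\omega$, then $f=0$.*

*Proof.* **Step 1: $w_k$ is supported in $K$.** Let $z$ be real and large. By Lemma 2.3, $q_z\in H^2_{\rm loc}$ has zero Cauchy data on $\partial\Omega$. In $\Omega\setminus K$ we have $\Delta w_k=k^2w_k$ and $(z^2-\Delta)q_z=\mu_0w_k$. Thus
$$v=\mu_0w_k-(z^2-k^2)q_z$$
solves $(z^2-\Delta)v=0$ in $\Omega\setminus K$, vanishes on $\partial\Omega$, and has $H^1$ norm $O(z^2)$.

Let $\zeta$ be smooth, equal to one near $\partial\Omega$ and to zero near $K$. Then $\zeta v=-R_z[\Delta,\zeta]v$. Lemma 2.1 i) with $\varphi=\operatorname{dist}(\cdot,\operatorname{supp}\nabla\zeta)$, followed by boundary regularity, gives
$$\mu_0\|\partial_nw_k\|_{L^2(\partial\Omega)}=\|\partial_nv\|_{L^2(\partial\Omega)}=O(e^{-cz}).$$

By (2.3), $\partial_nw_k$ is bounded and holomorphic on $\mathcal Z$. In the variable $(z+c_0)^{2/3}$, it is bounded in the right half-plane and decays faster than every exponential on the real axis. The Phragmén–Lindelöf theorem shows that it vanishes identically. The extension of $w_k$ by zero therefore solves $(k^2-\Delta)w_k=0$ in the connected set $\mathbb R^3\setminus K$, and so vanishes there. In particular, $H_k$ and $\rho_k$ are supported in $K$.

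**Step 2: a weighted bound for $\rho_k$.** Let $\tau\geq1$, $g=e^{\tau|x|^2}f$ and $k\in\mathcal S_0$. Put $\Phi=\tau|x|^2+|x|\operatorname{Re}k$ and $v=e^\Phi w_k$. The commutator of the symmetric and antisymmetric parts of $e^\Phi(k^2-\Delta)e^{-\Phi}$ gives the usual inequality

$$
\|e^\Phi(k^2-\Delta)w_k\|^2\geq\int4\Phi''(\nabla v,\nabla\bar v)+\big(4\Phi''(\nabla\Phi,\nabla\Phi)-\Delta^2\Phi\big)|v|^2.
$$

On $K$ we have $\Phi''\geq2\tau$, $|\nabla\Phi|\geq\operatorname{Re}k$ and $\Delta^2\Phi=0$. The right side is thus at least $8(\operatorname{Re}k)^2\|v\|^2$. Insert $(k^2-\Delta)w_k=-f\tilde u_k-Vw_k$ and absorb the last term, increasing $k_0$ if necessary. This gives $\|v\|\leq C|k|^{-1}\|g\|$. Hence, uniformly in $\tau$,

$$
\|e^{\tau|x|^2}\rho_k\|\leq C|k|^{-1/2}\|g\|.\tag{3.1}
$$

**Step 3: frequencies above $\Lambda=\tau^{3/2}$.** By Lemma 2.3 ii), the first term of (2.8) vanishes. By (3.1) and (2.4), $\|e^{\tau|x|^2}\varrho_\lambda\|\leq C\lambda^{-1/4}\|g\|$.

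For $x_0,x\in K$, $r=|x-x_0|$ and $\lambda\geq\Lambda$, we have
$$\tau\big||x_0|^2-|x|^2\big|\leq C\tau r\leq C(\lambda r)^{2/3}.$$
The decay of $\Theta_\lambda$ absorbs the ratio of the weights, so Young's inequality gives $\|e^{\tau|x|^2}P_\lambda f\|_{L^2(K)}\leq C\lambda^{-1/4}\|g\|$.

The kernel of $Q_\Lambda$ is bounded by $\Theta_\Lambda$, and the ratio of the weights differs from one by at most $C\tau re^{C\tau r}$. Hence $\|e^{\tau|x|^2}Q_\Lambda f-Q_\Lambda g\|_{L^2(K)}\leq C(\tau/\Lambda)\|g\|$. Since $f=Q_\Lambda f+\sum_{j\geq1}P_{2^j\Lambda}f$, we obtain

$$
\|g\|\leq\|Q_\Lambda g\|+C\tau^{-3/8}\|g\|.\tag{3.2}
$$

**Step 4: choice of the time frequency.** Let $x_0\in K_0$, $|\xi|\leq2\Lambda$ and $\alpha=2\tau x_0-i\xi$. The function $\psi(x)=e^{(\alpha+ke_{x_0})\cdot x}$ solves $\Delta\psi=z^2\psi$, with $z=(k^2-\mu_0)/\kappa$, exactly when

$$
k^4-(2\mu_0+\kappa^2)k^2-2\kappa^2(\alpha\cdot e_{x_0})k+\mu_0^2-\kappa^2\,\alpha\cdot\alpha=0.
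$$

Let $k_1,\dots,k_4$ be the roots and $R=\max|k_j|$. We have $|\alpha\cdot e_{x_0}|\geq2\tau|x_0|$ and $|\alpha|\leq C\tau^{3/2}$. The sizes of the coefficients then give $c\tau^{1/3}\leq R\leq C\tau^{3/4}$.

Since $\sum k_j^2=2(2\mu_0+\kappa^2)>0$, we have $\sum(\operatorname{Re}k_j)^2\geq R^2/2$. So some root has $|\operatorname{Re}k_j|\geq R/\sqrt8$. Since $\sum k_j=0$, some root has real part at least $R/(3\sqrt8)\geq R/9$. Call it $k(x_0,\xi)$. It satisfies

$$
\operatorname{Re}k\geq|k|/9,\qquad c\tau^{1/3}\leq|k|\leq C\tau^{3/4}.\tag{3.3}
$$

**Step 5: frequencies below $\Lambda$.** Define

$$
\mathcal Tg(x_0,\xi)=\tau^{3/4}\int e^{-\tau|x-x_0|^2-ix\cdot\xi}g(x)\,dx,\qquad b_k(x_0,x)=\frac{|x_0|}{|x|}e^{-k(|x|-e_{x_0}\cdot x)}.
$$

For the function $\psi$ of Step 4, the identity $\int E_k(f+\rho_k)\psi=0$ says that $\mathcal Tg(x_0,\xi)=-\mathcal E_{k(x_0,\xi)}(x_0,\xi)$, where

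$$
\mathcal E_k(x_0,\xi)=\tau^{3/4}\int e^{-\tau|x-x_0|^2-ix\cdot\xi}\big[(b_k-1)g+b_ke^{\tau|x|^2}\rho_k\big]dx.
$$

On $K_0\times K$ we have $0\leq|x|-e_{x_0}\cdot x\leq C|x-x_0|^2$. Thus $|b_k|\leq C$ and $|b_k-1|\leq C(|x-x_0|+|k||x-x_0|^2)$. For fixed $k\in\mathcal S_0$, Plancherel's theorem in $\xi$ and (3.1) give

$$
\|\mathcal E_k\|_{L^2(K_0\times\mathbb R^3)}\leq C\big(\tau^{-1/2}+|k|\tau^{-1}+|k|^{-1/2}\big)\|g\|.
$$

The map $k\mapsto\mathcal E_k$ is holomorphic, and (3.3) consists of $O(\log\tau)$ dyadic ranges. By (2.4),
$$\|\mathcal Tg\|_{L^2(K_0\times\{|\xi|\leq2\Lambda\})}\leq C\tau^{-1/6}\log\tau\,\|g\|.$$
The points $x_0\notin K_0$ contribute $O(e^{-c\tau})\|g\|$.

Finally, $\int|\mathcal Tg(x_0,\xi)|^2dx_0$ is a fixed multiple of $\tau^{-3/2}\int e^{-|\xi-\xi'|^2/2\tau}|\hat g(\xi')|^2d\xi'$. Therefore $\|Q_\Lambda g\|\leq C\tau^{-1/6}\log\tau\,\|g\|$. With (3.2), this forces $g=0$ for large $\tau$. □

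### 3.3 Stability

We first show that a fixed frequency band carries no instability.

**Lemma 3.1.** *Let $\mu_n,\tilde\mu_n\in\mathcal U_{m,M}$ and $f_n=\mu_n-\tilde\mu_n\neq0$. If $\mathsf d(\mu_n,\tilde\mu_n)=o(\|f_n\|)$, then $f_n/\|f_n\|\rightharpoonup0$ in $L^2$.*

*Proof.* Along a subsequence of any given subsequence, $\mu_n\to\mu$ and $\tilde\mu_n\to\tilde\mu$ in $L^2(\Omega)$, and $f_n/\|f_n\|\rightharpoonup f$. Consider (2.1) for the triples $(\mu_n,\tilde\mu_n,f_n/\|f_n\|)$.

For each $z\in i\mathbb R$, the functions $\tilde u_{k,n}-G_k(\cdot,0)$ and $w_{k,n}$ are bounded in $H^2(\Omega)$. By compactness and uniqueness in (2.2), they converge uniformly to the functions associated with $(\mu,\tilde\mu,f)$. Hence $H_{k,n}\rightharpoonup H_k$. By (2.3) and dominated convergence in the Laplace inversion formula, $q_n\to q$ pointwise and boundedly on $(0,T)\times\omega$. The hypothesis gives $q=0$ there, and Proposition 3.1 gives $f=0$. □

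**Proposition 3.2.** *Let $U\subset K$ be measurable and nonempty, let $A>0$, and set $\Lambda=(1-\varepsilon)/h_U(\delta)$. As $\delta\to0$,*
$$\sup\big\{\|Q_\Lambda(\mu-\tilde\mu)\|_{L^2(U)}:\ \mu,\tilde\mu\in\mathcal U_{m,M},\ \mathsf d(\mu,\tilde\mu)\leq A\delta\big\}=o(|\log\delta|^{-2m}).$$

*Proof.* Choose $\ell'>\ell_U$ such that $\theta=\sqrt{1-\varepsilon}\,\ell'/\ell_U<1$. Then $e^{\ell'\sqrt{\kappa\Lambda/2}}=\delta^{-\theta}$. Cover $\bar U$ by finitely many balls of radius $\ell'$ centered in $Y$. For each center, apply Proposition 2.1, Lemma 2.3 i) and (2.7). For $f=\mu-\tilde\mu$ and large $\lambda$, this yields

$$
\|P_\lambda f\|_{L^2(U)}\leq C\lambda^4e^{\ell'\sqrt{\kappa\lambda/2}}\,\mathsf d(\mu,\tilde\mu)+C\lambda^{-1/4}\|f\|.\tag{3.4}
$$

Suppose that the claim fails along $\delta_n\to0$, with differences $f_n$. Then
$$\|f_n\|\geq\|Q_{\Lambda_n}f_n\|_{L^2(U)}\geq c|\log\delta_n|^{-2m},\tag{3.5}$$
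so Lemma 3.1 applies. Fix a large $\lambda_1$, and sum (3.4) over $\lambda=2^{-j}\Lambda_n\geq\lambda_1$:

$$
\|Q_{\Lambda_n}f_n\|_{L^2(U)}\leq\|\hat f_n\|_{L^2(|\xi|\leq\lambda_1)}+C\Lambda_n^4\delta_n^{1-\theta}+C\lambda_1^{-1/4}\|f_n\|.
$$

The first term is $o(\|f_n\|)$ by Lemma 3.1, since the supports lie in $K$. The second is $o(\|f_n\|)$ by (3.5). As $\lambda_1$ is arbitrary,

$$
\|Q_{\Lambda_n}f_n\|_{L^2(U)}=o(\|f_n\|).\tag{3.6}
$$

The same argument applies to this sequence with $K$ in place of $U$ and $\Lambda_n'=(1-\varepsilon)/h_K(\delta_n)$. Since $\|(1-Q_{\Lambda_n'})f_n\|\leq C|\log\delta_n|^{-2m}$, it gives $\|f_n\|=O(|\log\delta_n|^{-2m})$. Now (3.6) contradicts (3.5). □

*Proof of the upper bound in Theorem 3.2.* For $\mu\in\mathcal U_{m,M}$, Plancherel's theorem gives

$$
\|(1-Q_\Lambda)(\mu-\mu_0)\|\leq(1-\varepsilon)^{-2m}Mh_U(\delta)^m.\tag{3.7}
$$

Apply this to both coefficients, add Proposition 3.2, and let $\varepsilon\to0$. □

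### 3.4 Instability

An oscillating perturbation $f$ is not exponentially invisible, because its square has low frequencies. We therefore compare $\mu_0+f$ with $\mu_0-f$, so that the even terms of the Born series cancel.

*Proof of the lower bound in Theorem 3.2.* Put $\ell'=(1-\varepsilon)\ell_U$. Choose a ball $B\subset\subset U$ at distance at least $\ell'$ from $Y$, and a nonzero real Gevrey function $\chi$ with compact support in $B$. Set

$$
\gamma=a_\lambda\cos(\lambda x_1),\qquad f=\chi^2\gamma,\qquad\mu_\pm=\mu_0\pm f,
$$

where $a_\lambda>0$ is determined by $\|(1-\Delta)^{m/2}f\|=M$. As $\lambda\to\infty$, we have $\|f\|\sim M\lambda^{-m}$ and $a_\lambda\to0$. Thus $\mu_\pm\in\mathcal U_{m,M}$ for large $\lambda$.

Below, $z=i\sigma$ with $\sigma$ real, so that $|\arg k|\leq\pi/4$ and $\operatorname{Re}k\geq\sqrt{\kappa|\sigma|/2}$. All estimates are uniform in $\sigma$, in $y\in Y$ and in the sensor position $x_*\in\omega$.

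**Step 1: a formula for the discrepancy.** The transformed fluences solve $u_\pm=G_k(\cdot,y)\mp R_k(fu_\pm)$. With $F=f(u_++u_-)$, we get $\mu_+u_+-\mu_-u_-=F-\mu_0R_kF$. Write
$$g_0=\chi G_k(\cdot,y),\qquad\mathsf R=\chi R_k\chi,\qquad\psi=E_z(x_*-\cdot),\qquad\Psi=\chi(\psi-\mu_0R_k\psi).$$
Since $\chi u_\pm=(1\pm\mathsf R\gamma)^{-1}g_0$, the transform of $q=p_y(\mu_+)-p_y(\mu_-)$ is

$$
q_z(x_*)=\int v\Psi,\qquad v=2\gamma\sum_{j\geq0}(\mathsf R\gamma)^{2j}g_0.\tag{3.8}
$$

By Lemma 2.1, $\mathsf R$ and $\Psi$ are bounded in $L^2$, and $\|g_0\|\leq Ce^{-\ell'\operatorname{Re}k}$. Hence

$$
|q_{i\sigma}(x_*)|\leq Ce^{-\ell'\sqrt{\kappa|\sigma|/2}}.\tag{3.9}
$$

**Step 2: the spectrum of $v$ stays near odd multiples of $\lambda$.** Any solution $u$ of $(k^2-\Delta)u=0$ in $B$ satisfies

$$
\sup_{\operatorname{supp}\chi}|\partial^\alpha u|\leq C^{|\alpha|+1}\alpha!\,\|u\|_{L^2(B)}.\tag{3.10}
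$$

Indeed, take $\zeta\in C_c^\infty(B)$ equal to one near $\operatorname{supp}\chi$. Then $u(x)=\int u\,[\Delta,\zeta]E_k(\cdot-x)$, and the kernel is holomorphic and uniformly bounded for $x$ in a fixed complex neighborhood of $\operatorname{supp}\chi$.

For $j=0,1$, define

$$
W_j(\xi)=\exp\big(\operatorname{dist}(\xi_1,(2\mathbb Z+j)\lambda)^{2/3}\big),\qquad\|u\|_j=\|W_j\hat u\|.
$$

Then $\|\gamma u\|_{1-j}\leq a_\lambda\|u\|_j$ and $W_j(\xi)\leq W_j(\xi')e^{|\xi-\xi'|^{2/3}}$.

The operator $\mathsf R$ is bounded for both norms, uniformly in $\lambda$. To see this, split $G_k=E_k+(G_k-E_k)$. Multiplication by $\chi$ is bounded because $\hat\chi\,e^{|\xi|^{2/3}}\in L^1$. Convolution with $E_k$ is a Fourier multiplier of modulus at most $1/\mu_0$. The kernel $G_k-E_k$ is bounded on $B\times B$ and solves the homogeneous equation in each variable. By (3.10), after multiplication by $\chi\otimes\chi$ its Fourier transform is $O(e^{-c|\xi|^{3/4}-c|\xi'|^{3/4}})$, which suffices by Schur's test.

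Estimate (3.10) also gives $\|g_0\|_0\leq C$, since $W_0\leq e^{|\xi|^{2/3}}$. Each term of $v$ contains an odd number of factors $\gamma$. Therefore $\|v\|_1\leq C$.

**Step 3: low time frequencies do not detect $v$.** Let $|\sigma|\leq\lambda':=(1-\varepsilon)\lambda$. We claim that

$$
\|\hat\Psi\|_{L^2(|\xi_1|\geq(1-\varepsilon/4)\lambda)}\leq Ce^{-c\lambda^{2/3}}.\tag{3.11}
$$

We have $R_k\psi=(k^2+\sigma^2)^{-1}\psi+u$, where $(k^2-\Delta)u=0$ and $\|u\|\leq C$. By (3.10), $\chi u$ is uniformly Gevrey. It remains to treat $\chi\psi$.

For $a\in\mathbb C^3$ one has $|\operatorname{Im}\sqrt{a\cdot a}|\leq|\operatorname{Im}a|$. So $\psi$ extends to a fixed complex neighborhood of $\bar B$, with $|\psi(x)|\leq Ce^{\lambda'|\operatorname{Im}x|}$. Let $N=\lfloor\lambda^{2/3}\rfloor$. Cauchy's estimate with radius $j/\lambda'$ gives $|\partial_1^j\psi|\leq C\sqrt{j+1}\,\lambda'^j$ for $j\leq N$. By Leibniz's rule, for large $\lambda$,

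$$
\|\partial_1^N(\chi\psi)\|\leq C\sqrt N(\lambda'+CN^{4/3})^N\leq C\sqrt N\big((1-\varepsilon/2)\lambda\big)^N.
$$

This proves (3.11). For $|\xi_1|\leq(1-\varepsilon/4)\lambda$, we have $W_1\geq e^{(\varepsilon\lambda/4)^{2/3}}$. Consequently

$$
|q_{i\sigma}(x_*)|\leq\|v\|_1\,\|W_1^{-1}\hat\Psi\|\leq Ce^{-c\lambda^{2/3}},\qquad|\sigma|\leq\lambda'.\tag{3.12}
$$

**Step 4: conclusion.** Integrate (3.12) over $|\sigma|\leq\lambda'$ and (3.9) over $|\sigma|\geq\lambda'$. This bounds $q$ uniformly on $(0,\infty)\times\omega$, and gives
$$\mathsf d(\mu_+,\mu_-)\leq C\lambda\,e^{-\ell'\sqrt{\kappa\lambda'/2}}.$$

Choose $\lambda=(1-\varepsilon)^{-4}/h_U(\delta)$. Then $\ell'\sqrt{\kappa\lambda'/2}=(1-\varepsilon)^{-1/2}|\log\delta|$, so $\mathsf d(\mu_+,\mu_-)=o(\delta)$. On the other hand,
$$\|\mu_+-\mu_-\|_{L^2(U)}\sim2M(1-\varepsilon)^{4m}h_U(\delta)^m.$$
Letting $\varepsilon\to0$ completes the proof. □

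### 3.5 Consequence for the optimal control approach

Let $Y=\{y_1,\dots,y_s\}$, and consider the least squares functional of [6],
$$\mathcal F(\mu_a)=\frac12\sum_{j=1}^s\|p_{y_j}(\mu_a)-p_j^{\rm obs}\|_{L^2((0,T)\times\omega)}^2.$$

**Corollary 3.1.** *Assume (H1)–(H3), and let $U\subset K$ be open and nonempty. Suppose that the true coefficient lies in $\mathcal U_{m,M}$ and satisfies $\mathcal F\leq\delta^2$. The smallest worst-case $L^2(U)$ error over all reconstruction methods is $(1+o(1))Mh_U(\delta)^m$. If $\bar\mu_a$ minimizes $\mathcal F$ on $\mathcal U_{m,M}$ and $\Lambda=(1-\varepsilon)/h_U(\delta)$, then $\mu_0+Q_\Lambda(\bar\mu_a-\mu_0)$ attains this error up to the factor $(1-\varepsilon)^{-2m}+o(1)$.*

*Proof.* A minimizer exists, because $\mathcal U_{m,M}$ is compact in $L^2(\Omega)$ and $\mathcal F$ is continuous by (2.3). Its data lie within $3\delta$ of the true data. Proposition 3.2, together with (3.7) for the true coefficient, gives the upper bound.

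Conversely, two coefficients with $\mathsf d\leq\delta/\sqrt s$ are compatible with the same observation. Every method errs on one of them by at least half their distance, and Theorem 3.2 concludes. □

## 4 Heterogeneous media

We now drop (H1)–(H3) and show that the logarithmic obstruction occurs near every pair of coefficients. The argument uses the Borsuk–Ulam theorem as in the theory of nonlinear widths [11].

**Theorem 4.1.** *Let $d\geq2$, and let $\Omega\subset\subset\mathcal B\subset\mathbb R^d$ be bounded $C^1$ domains. Let $\Gamma\in L^\infty$, and let $\mu_a,D,v_s$ be measurable and bounded between positive constants. Assume that $\bar\omega\subset\mathcal B\setminus\bar\Omega$ and that $v_s$ is constant near $\bar\omega$. Let $S_1,\dots,S_s\in L^\infty((0,T)\times\Omega)$ vanish on $(0,T)\times B$ for some ball $B\subset\Omega$, and let $p_j$ be the corresponding pressures.*

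*For every integer $m\geq1$, there is $c>0$ such that, for all small $\delta$, some $f\in C_c^\infty(B)$ satisfies*
$$\|f\|_{C^m}\leq1,\qquad\|f\|_{L^\infty}\geq c|\log\delta|^{-2m},$$
$$\max_j\|p_j(\mu_a+f,D)-p_j(\mu_a-f,D)\|_{L^2((0,T)\times\omega)}\leq\delta.$$
*The same holds with the pairs $(\mu_a,D\pm f)$.*

*Proof.* **Step 1: regularity of the discrepancy.** Extend the sources by zero in time. Let $f$ be small in $L^\infty$ and supported in the concentric ball $B'$ of half the radius. Let $u_\pm$ be the Fourier transforms in time of the two fluences.

Put $\varphi=\operatorname{dist}(\cdot,\mathbb R^d\setminus B)$, and test the equation for $u_\pm$ with $e^{2c\sqrt{|\sigma|}\varphi}\bar u_\pm$. For small $c$, the real and imaginary parts together absorb the cross term. Since $\varphi=0$ wherever the source is nonzero,
$$\|u_\pm\|_{H^1(B')}\leq Ce^{-c'\sqrt{|\sigma|}}.$$
The difference $u_+-u_-$ has source $-2fu_-$, or $2\operatorname{div}(f\nabla u_-)$ in the second case. It therefore satisfies the same bound on all of $\Omega$.

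It follows that the difference $H$ of the acoustic sources vanishes for $t\leq0$ and satisfies $\|\partial_t^nH(t)\|\leq C^{n+1}n!^2$. By the energy estimate, the difference $q_j$ of the pressures satisfies the same bounds on $[0,T]$.

Near $\bar\omega$ we have $v_s^{2n}\Delta^nq_j=\partial_t^{2n}q_j$. We use the theorem of elliptic iterates [14, Chapter 8]: if $\|\Delta^nv\|_{L^2(O)}\leq C^{n+1}(2n)!^2$ for all $n$, then $|\partial^\alpha v|\leq C_1^{|\alpha|+1}\alpha!^2$ on any $O'\subset\subset O$, where $C_1$ depends only on $C,O,O'$.

Take a cutoff $\zeta$ of Gevrey order two, equal to one near $\bar\omega$ and supported where the free wave equation holds. On a fixed large cube, the Fourier coefficients of $\zeta q_j(t)$ and $\zeta\partial_tq_j(t)$ with index $n\in\mathbb Z^d$ are then $O(e^{-c|n|^{1/2}})$, uniformly in $t$ and $f$.

**Step 2: cancellation of the low modes.** By finite speed of propagation, there is a fixed partition $0=t_0<\dots<t_N=T$ such that, on $(t_i,t_{i+1})\times\omega$, the function $q_j$ equals the free wave with Cauchy data $(\zeta q_j,\zeta\partial_tq_j)(t_i)$.

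Collect the Fourier coefficients of these data for all $i,j$ and $|n|\leq\lambda$. This defines a continuous odd map of $f$ into a real space of dimension at most $C\lambda^d$.

Restrict it to the span of at least $c(A\lambda)^d$ disjointly supported bumps of width $(A\lambda)^{-1}$ in $B'$. Fix $A$ so large that this number exceeds $C\lambda^d$. On the sphere $\|f\|_{L^\infty}=c(A\lambda)^{-m}$ of this span, we have $\|f\|_{C^m}\leq1$ if $c$ is small. The Borsuk–Ulam theorem gives a zero of the map on that sphere.

For this $f$, Step 1 yields $\|q_j\|_{L^2((0,T)\times\omega)}\leq Ce^{-c\sqrt\lambda}$. It remains to take for $\lambda$ a large multiple of $|\log\delta|^2$. □

## 5 Conclusion

Under (H1)–(H3), one flash identifies the absorption coefficient, and the resolution length at distance $\ell$ from the sources is asymptotically $v_s\ell^2/(2\nu D|\log\delta|^2)$. Hölder stability thus fails for every finite $\nu$. With typical tissue values and $\ell=3$ cm, the length $v_s\ell^2/(2\nu D)$ is about ten microns, so the instantaneous model remains reasonable at usual imaging scales.

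The upper bound is proved only for known constant $D,\Gamma,v_s$ and surrounding sensors, and our compactness argument gives no rate for the term $o(1)$. Whether the lower bound of Theorem 4.1 is attained when $D$ is also unknown is left open.
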